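\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptions}{Assumptions}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Regret Bounds for GeoAdaLer:\\ Adversarial Losses and Heavy-Tailed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GeoAdaLer is an Adam-type optimizer that averages raw gradients into a momentum $m_t$ and steps along $-m_t/\sqrt{\|m_t\|^2+\epsilon}$. It was introduced with an $O(\sqrt T)$ regret bound for bounded gradients and bounded iterates. We show that this bound is false and replace it by two sharp results. Against adversarial $G$-Lipschitz losses and comparators at distance $D$, the best regret over all momentum schedules and non-increasing learning rates is $\Theta\big(GD(\sqrt T+TG/\sqrt{G^2+\epsilon})\big)$. For stochastic losses, coupling the momentum to the learning rate gives regret $O(T^{1/p}\log^{1-1/p}(1/\delta))$ in the mean loss with probability $1-\delta$. This requires only a $p$-th moment of the gradients, $1<p\le2$, and no smoothness, projection, gradient clipping or bound on the iterates. The rate is minimax optimal in $T$ and $\delta$, and in all parameters when $\epsilon=G^2$. The guarantee extends to losses whose mean drifts, and the prescribed order of the momentum is necessary.
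\end{abstract}

\section{Introduction}

Stochastic gradient methods commonly average their gradients and then rescale the average before taking a step. GeoAdaLer, due to Eleh, Mwanza, Aguegboh and van Wyk \cite{geo}, is one of the simplest methods of this kind. Its step is the product of a learning rate, a unit direction and an annealing factor $\cos\theta\in[0,1)$ determined by the slope of the momentum. The main guarantee for the method, \cite[Theorem 4]{geo}, asserts regret $O(\sqrt T)$ on convex losses when the gradients are bounded, the iterates are bounded and the momentum parameter decays geometrically.

In this paper, we determine the regret that GeoAdaLer can attain. The annealing factor gives large gradients too little weight, and an adversary can exploit this bias. We compute the resulting regret up to a universal constant. For a fixed gradient bound and a fixed stability term $\epsilon$, it is linear in $T$.

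Our main result is that, for stochastic losses, the unchanged update rule satisfies a much stronger guarantee than the one proposed for it. The momentum parameter must approach one at the speed at which the learning rate approaches zero. Bounded gradients can then be replaced by a moment of any order $p\in(1,2]$, boundedness of the iterates becomes a conclusion, and the regret is optimal at the prescribed confidence level.

We treat deterministic and stochastic losses in turn. The deterministic lower bound comes from one sequence of linear losses that works for all schedules. The stochastic analysis has two steps. An exponential supermartingale, built on the logarithm of a kinetic energy, bounds the weighted sum of the squared annealing factors. We then show that this sum controls the bias, although the iterate and the momentum are strongly dependent and the objective is not smooth.

\section{Related Work}

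The regret of adaptive methods is usually studied in the framework of Zinkevich \cite{zinkevich}. Reddi et al.\ \cite{reddi} showed that a non-monotone denominator can give Adam linear regret; see also \cite{heilman}. They proposed AMSGrad, which Alacaoglu et al.\ \cite{alacaoglu} proved to have regret $O(\sqrt T)$ with constant momentum. These upper bounds assume bounded gradients and a bounded domain. The bias of a fixed clipping threshold was quantified by Koloskova et al.\ \cite{koloskova}.

Under heavy-tailed noise, the standard way to obtain logarithmic dependence on the failure probability $\delta$ is to clip each stochastic gradient before using it \cite{cutkosky,liuzhou}. For nonsmooth convex problems, clipped SGD has the optimal error $(\log(1/\delta)/T)^{1-1/p}$; Liu \cite{liu} gives refined upper and lower bounds. Chezhegov et al.\ \cite{chezhegov} showed that Adam and AdaGrad without this preprocessing can have polynomial dependence on $1/\delta$. H\"ubler et al.\ \cite{hubler} avoid clipping on smooth objectives by normalizing large minibatches, and report that their argument does not extend to momentum.

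Closest to us is work that applies a nonlinearity to the momentum. Mai and Johansson \cite{mai} analyze a clipped momentum recursion under second-moment assumptions. Williamson and Stillfjord \cite{williamson} view soft-clipped momentum as a dissipative Hamiltonian system and prove almost sure convergence under smoothness conditions. On nonsmooth convex functions, Muon with fixed momentum can fail to converge \cite{parshakova,lai}. Lai, Lin and Zhang \cite{lai} restore asymptotic convergence by taking $1-\beta_t$ proportional to the learning rate, assuming noiseless subgradients and bounded iterates. The coupling that we use, and the idea of adding a kinetic energy to the objective, come from this literature and from the stochastic heavy-ball method \cite{gadat}.

Compared with these results, our analysis provides:
\begin{itemize}
\item \textbf{an optimal rate at high confidence}: to our knowledge, it is the first on unconstrained nonsmooth convex problems with heavy tails for a method whose only nonlinearity is a fixed function of the raw momentum;
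\item \textbf{stability as a conclusion}: the bound on the iterates is proved, uniformly in time, for every coupled schedule;
\item \textbf{the exact adversarial rate}: the upper and lower bounds match for all values of $G$, $D$ and $\epsilon$.
\end{itemize}

\section{Mathematical Formulation}

\subsection{Deterministic Optimization}

All norms are Euclidean. Algorithm \ref{alg} is the method of \cite{geo}, including its initialization $m_1=g_1$. The default stability term is $\epsilon=1$. Other values, considered in \cite[Section 6.4]{geo}, amount to running the default method on the losses $f_t/\sqrt\epsilon$.

\begin{algorithm}[h]
\caption{GeoAdaLer \cite{geo}}\label{alg}
\begin{algorithmic}
\Require $x_1\in\R^n$, learning rates $\gamma_t\ge0$, momentum parameters $\beta_t\in[0,1]$, $\epsilon>0$
\For{$t=1,2,\dots$}
\State Receive a subgradient $g_t$ of the loss $f_t$ at $x_t$
\State $m_t\gets g_1$ if $t=1$, and $m_t\gets\beta_tm_{t-1}+(1-\beta_t)g_t$ otherwise
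\State $x_{t+1}\gets x_t-\gamma_tm_t/\sqrt{\|m_t\|^2+\epsilon}$
\EndFor
\end{algorithmic}
\end{algorithm}

For convex losses $f_t$, the regret against the ball $X=\{u:\|u-x_1\|\le D\}$ is
\begin{equation}\label{regret}
R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in X}\sum_{t=1}^Tf_t(u).
\end{equation}
The annealing factor is $\cos\theta_t=\|m_t\|/\sqrt{\|m_t\|^2+\epsilon}$. When $\|g_t\|\le G$ for all $t$, it is at most
\[
\cos\theta_G:=G/\sqrt{G^2+\epsilon}.
\]

\subsection{Stochastic Optimization}

We think of $F_t$ below as the conditional mean of the random loss $f_t$.

\begin{assumptions}\label{ass}
There is a filtration $(\cF_t)_{t\ge0}$ for which the following hold.
\begin{enumerate}
\item The function $F_t:\R^n\to\R$ is convex and $G$-Lipschitz and has a minimizer $x_t^*$. Both $F_t$ and $x_t^*$ are $\cF_{t-1}$-measurable.
\item The vector $g_t$ is $\cF_t$-measurable, and $\bar g_t:=\E[g_t\mid\cF_{t-1}]\in\partial F_t(x_t)$.
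\item For some $p\in(1,2]$, $\E[\|g_t\|^p\mid\cF_{t-1}]\le G^p$.
\item The point $x_1$ is deterministic and $\|x_1-x_1^*\|\le D$.
\end{enumerate}
\end{assumptions}

In this setting we enlarge $G$ if necessary so that $\kappa:=G/\sqrt\epsilon\ge1$. Put $\ell_t=F_t-F_t(x_t^*)\ge0$, and define the regret in the mean losses and the drift by
\[
\bar R(T)=\sum_{t=1}^T\ell_t(x_t),\qquad
P_T=\sum_{t<T}\Big(\|x_{t+1}^*-x_t^*\|+\frac{[\ell_{t+1}(x_t)-\ell_t(x_t)]_+}{G}\Big).
\]
The quantity $\bar R(T)$ dominates $\sum_t(F_t(x_t)-F_t(u))$ for every $u$. The drift combines a path length, as in \cite{zinkevich}, with a variation of the losses, as in \cite{besbes}.

We call the problem \emph{stationary} if $F_t\equiv F$ and $x_t^*\equiv x^*$, as happens for i.i.d.\ losses. Then $P_T=0$, and the average iterate has error at most $\bar R(T)/T$.

\section{Relationship to Clipped Gradient Methods}

The following informal calculation motivates our schedule and is not used in the proofs. Clipped SGD limits the influence of an outlier by truncating it. GeoAdaLer stores the whole outlier in $m_t$, where it affects many later steps.

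Take $\epsilon=1$, $\beta_t=1-a$ and $\gamma_t=ra$ with $a$ small. Suppose that the momentum is zero, one gradient $g$ arrives, and all later gradients vanish. With $s=a\|g\|$, the iterate travels a total distance
\[
ra\sum_{k\ge0}\frac{(1-a)^ks}{\sqrt{1+(1-a)^{2k}s^2}}
\approx r\int_0^s\frac{du}{\sqrt{1+u^2}}=r\log\big(s+\sqrt{1+s^2}\big).
\]
This is linear for small $s$ and logarithmic for large $s$, like the influence function of Catoni's robust mean estimator \cite{catoni}. The memory length $1/a$ thus plays the role of a clipping threshold. In an actual run the responses to different gradients overlap and do not add, and the analysis has to control their interaction.

\section{Convergence Analysis}

\subsection{Deterministic Setting}

Theorem 4 of \cite{geo} uses $\gamma_t=\gamma/\sqrt t$ and $\beta_t=\beta\lambda^t$ with $\lambda<1$. Its proof replaces $\sqrt{\|m_t\|^2+1}$ by an upper bound in front of a difference that may be negative. The conclusion fails for every choice of these parameters.

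\begin{proposition}\label{counter}
Let $G,\gamma,\epsilon>0$, $\gamma_t=\gamma/\sqrt t$ and $\beta_t\to0$. There are $D>0$ and linear losses on $\R$ with $|g_t|\le G$ for which all iterates lie in $X$ and $\liminf_{T\to\infty}R(T)/T>0$.
\end{proposition}

We next determine what the best schedule can do, with no assumption on the iterates. Let $\mathcal R_T$ be the infimum, over all momentum schedules and all non-increasing learning rates, of the worst value of $R(T)$ over convex $G$-Lipschitz losses. The schedules may depend on $T,G,D$ and $\epsilon$.

\begin{theorem}\label{adv}
For all $G,D,\epsilon>0$, $n\ge1$ and $T\ge3$,
\[
\tfrac1{20}\,GD\big(\sqrt T+T\cos\theta_G\big)\le\mathcal R_T\le2\,GD\big(\sqrt T+T\cos\theta_G\big).
\]
The lower bound also holds if $\beta_t$ and the non-increasing $\gamma_t$ are chosen from the gradients observed so far.
\end{theorem}

Thus adversarial regret $O(GD\sqrt T)$ is attainable exactly when $\epsilon=\Omega(G^2T)$. For fixed $G$ and $\epsilon$, a sublinear bound for these schedules has to restrict the losses. Both results are proved in Appendix \ref{app-det}.

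\subsection{Stochastic Setting}

For $\delta\in(0,1)$ write $L=\log(3/\delta)$, and let $D_T=\max_{t\le T}\|x_t-x_t^*\|$. The letter $C$ denotes a universal constant. Our main theorem applies to every schedule in which $1-\beta_{t+1}\le\frac12$ is proportional to $\gamma_t$.

\begin{theorem}\label{main}
Let Assumptions \ref{ass} hold. Let $r>0$, let $a_t\in[0,\frac12]$ be $\cF_t$-measurable, and run GeoAdaLer with $\gamma_t=ra_t$ and $\beta_{t+1}=1-a_t$. Put
\[
V_T=\sum_{t<T}(\kappa a_t)^p,\qquad B_T=50\kappa^2\big(D+P_T+r(V_T+L)\big).
\]
With probability at least $1-\delta$, for all $T\ge1$ simultaneously, $D_T\le B_T$ and
\begin{equation}\label{mainbound}
\sum_{t=2}^T\gamma_{t-1}\ell_t(x_t)\le\sum_{t=2}^T\gamma_{t-1}\ip{\bar g_t}{x_t-x_t^*}
\le\sqrt\epsilon\,B_T\min\big\{B_T,\ \sqrt\kappa\,(D_T+2r)\big\}.
\end{equation}
\end{theorem}

The proof is in Appendices \ref{app-lem} and \ref{app-main}. Constant parameters give the optimal rate.

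\begin{corollary}\label{tuned}
Let Assumptions \ref{ass} hold, let $T\ge L$, and suppose that $P_T\le P$ almost surely. Choose
\[
a_t=\frac1{2\kappa}\Big(\frac LT\Big)^{1/p},\qquad r=\frac{D+P}{L}.
\]
With probability at least $1-\delta$, we have $D_T\le150\kappa^2(D+P)$ and
\[
\bar R(T)\le C\kappa^4\,G(D+P)\,T^{1/p}L^{1-1/p}.
\]
In particular, for a stationary problem and $\epsilon=G^2$, the bound is $C\,GD\,T^{1/p}L^{1-1/p}$.
\end{corollary}

The bound contains neither the dimension nor a factor $\log T$. For the default $\epsilon=1$, the dependence on $T$, $\delta$ and $D$ is the same, and only the dependence on $G$ is worse. With bounded gradients we also recover the regret \eqref{regret} against the best point in hindsight, which is the quantity studied in \cite{geo}.

\begin{corollary}\label{hindsight}
In Corollary \ref{tuned}, let the problem be stationary and take $P=0$ and $p=2$. Suppose that $g_t\in\partial f_t(x_t)$ for convex $f_t$ and that $\|g_t\|\le G$. Then $R(T)\le C\kappa^4GD\sqrt{TL}$ with probability at least $1-2\delta$.
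\end{corollary}

The next schedule uses none of $T,\delta,G,D$. For $p=2$ it keeps the learning rate of \cite{geo} and changes only the momentum.

\begin{corollary}\label{anytime}
Let Assumptions \ref{ass} hold for a stationary problem, and take $\gamma_t=\gamma t^{-1/p}$ and $\beta_{t+1}=1-\frac12t^{-1/p}$. There is $K=K(G,D,\gamma,\epsilon)$ such that:
\begin{enumerate}[label=(\alph*)]
\item with probability at least $1-\delta$, $\bar R(T)\le K\,T^{1/p}(L+\log T)^2$ for all $T$;
\item for each $T$, with probability at least $1-\delta$, $\bar R(T)\le K(1+D_T)^2\,T^{1/p}L$.
\end{enumerate}
\end{corollary}

Under the bounded-iterate hypothesis of \cite{geo}, part (b) gives $O(\sqrt T\log(1/\delta))$ from a second moment alone.

Finally, the rate and the momentum in Corollary \ref{tuned} are both forced. Part (a) below is a known type of bound \cite{devroye,liu}, which we prove for our class of problems for completeness.

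\begin{theorem}\label{lower}
Let $p\in(1,2]$. In each of the following cases there are i.i.d.\ convex losses on $\R$ that satisfy Assumptions \ref{ass} and have the stated property.
\begin{enumerate}[label=(\alph*)]
\item For any online algorithm, $\delta\le\frac1{12}$ and $T\ge L$, we have $\bar R(T)\ge\frac12GD\,T^{1/p}L^{1-1/p}$ with probability greater than $\delta$.
\item For GeoAdaLer with $\epsilon=G^2$, arbitrary deterministic $\gamma_t\ge0$, and deterministic $\beta_t\le1-a$ where $a\in(0,1]$, we have $\E\bar R(T)\ge GD\,T\,a^{p-1}/144$.
\end{enumerate}
\end{theorem}

By part (b), no prescribed learning rate compensates for a fixed momentum parameter. Expected regret of order $T^{1/p}$ requires $\min_{t\le T}(1-\beta_t)=O(T^{-1/p})$, which is the order that we use.

\section{Conclusion}

We have determined the regret of GeoAdaLer against adversarial and stochastic losses. In the first case the annealing factor adds a term of order $GDT\cos\theta_G$. In the second, with momentum coupled to the learning rate, it gives optimal protection against heavy tails. Three questions remain. We do not know whether the factor $\kappa^4$ can be removed when $\epsilon\ll G^2$, whether the dependence on the drift is sharp, or whether the noise level can be separated from the Lipschitz constant as finely as for clipped SGD \cite{liu}.

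\begin{thebibliography}{99}\small
\bibitem{alacaoglu} A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.
\bibitem{besbes} O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63, 2015.
\bibitem{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
\bibitem{chezhegov} S. Chezhegov, Y. Klyukin, A. Semenov, A. Beznosikov, A. Gasnikov, S. Horv\'ath, M. Tak\'a\v{c} and E. Gorbunov. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. arXiv:2406.04443.
\bibitem{cutkosky} A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. NeurIPS, 2021.
\bibitem{devroye} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44, 2016.
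\bibitem{geo} C. Eleh, M. Mwanza, E. Aguegboh and H.-W. van Wyk. GeoAdaLer: Geometric insights into adaptive stochastic gradient descent algorithms. arXiv:2405.16255.
\bibitem{gadat} S. Gadat, F. Panloup and S. Saadane. Stochastic heavy ball. \emph{Electronic Journal of Statistics}, 12, 2018.
\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.
\bibitem{heilman} S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519.
\bibitem{hubler} F. H\"ubler, I. Fatkhullin and N. He. From gradient clipping to normalization for heavy tailed SGD. arXiv:2410.13849.
\bibitem{koloskova} A. Koloskova, H. Hendrikx and S. U. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. ICML, 2023.
\bibitem{lai} L. Lai, T. Lin and J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677.
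\bibitem{liu} Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. arXiv:2512.23178.
\bibitem{liuzhou} Z. Liu and Z. Zhou. Stochastic nonsmooth convex optimization with heavy-tailed noises: high-probability bound, in-expectation rate and initial distance adaptation. arXiv:2303.12277.
\bibitem{mai} V. V. Mai and M. Johansson. Stability and convergence of stochastic gradient clipping: beyond Lipschitz continuity and smoothness. ICML, 2021.
\bibitem{orabona} F. Orabona and D. P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 716, 2018.
\bibitem{parshakova} T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.
\bibitem{reddi} S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
\bibitem{williamson} M. Williamson and T. Stillfjord. Almost sure convergence of stochastic Hamiltonian descent methods. arXiv:2406.16649.
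\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix

\section{Deterministic Regret Proofs}\label{app-det}

Throughout the appendices we write
\[
w(m)=\frac1{\sqrt{1+\|m\|^2}},\qquad \psi(m)=w(m)\,m,\qquad \phi(m)=\sqrt{1+\|m\|^2}-1.
\]
Then $\psi=\nabla\phi$ and $\|\psi\|^2=1-w^2$. Since $1-w\le1-w^2$,
\begin{equation}\label{bias}
\|m-\psi(m)\|\le\|m\|\,\|\psi(m)\|^2.
\end{equation}
In this appendix we divide the losses by $\sqrt\epsilon$ and translate, so that $\epsilon=1$ and $x_1=0$. For linear losses $f_t(x)=g_tx$ on $\R$,
\begin{equation}\label{linear}
R(T)=\sum_{t=1}^Tg_tx_t+D\Big|\sum_{t=1}^Tg_t\Big|.
\end{equation}

\begin{proof}[Proof of Proposition \ref{counter}]
Let $g_t=G$ if $x_t\ge0$ and $g_t=-G/2$ otherwise. The algorithm is deterministic, so this defines a fixed sequence of losses, with $g_tx_t\ge0$.

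We have $|m_t-g_t|\le2G\beta_t\to0$. For large $t$, therefore, $m_t$ has the sign of $g_t$, and $|x_{t+1}|\le\max\{|x_t|,\gamma\}$. Hence all iterates lie in some interval $[-D,D]$. Summation by parts gives
\[
\Big|\sum_{t=1}^T\psi(m_t)\Big|=\Big|\sum_{t=1}^T\frac{x_t-x_{t+1}}{\gamma_t}\Big|\le\frac{2D}{\gamma_T}=o(T).
\]
As $\psi$ is $1$-Lipschitz, also $\sum_{t\le T}\psi(g_t)=o(T)$. The fraction of rounds with $g_t=G$ thus tends to $\pi=\psi(G/2)/(\psi(G/2)+\psi(G))$. Since $\psi(G)<2\psi(G/2)$, we have $\pi>1/3$. By \eqref{linear}, $\liminf R(T)/T\ge DG(3\pi-1)/2>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adv}]
Write $c=\cos\theta_G=\psi(G)$.

\emph{Lower bound.} It suffices to use one coordinate. We use two phases of opposite sign, as in the examples for unconstrained mirror descent in \cite{orabona}. Put
\[
k=\lfloor T/3\rfloor\ge T/5,\qquad \tau=c/2,\qquad \mu=(1-\tau)G/2.
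\]
Let $g_t=-\mu$ for $t\le2k$, let $g_t=G$ for $2k<t\le3k$, and let $g_t=0$ afterwards. The tail sums $S_s=\sum_{s<t\le T}g_t$ are nonnegative, with $S_0=\tau Gk$ and $S_{2k}=Gk$, and
\[
\sum_{t=1}^Tg_tx_t=-\sum_{s=1}^{3k}\gamma_s\psi(m_s)S_s.
\]
For any momentum parameters, $m_s=-\mu$ when $s\le2k$, and $m_s\le G$ always. In the first phase $\mu S_s\ge\frac12(S_s^2-S_{s-1}^2)$. In the second, $G\sum_{2k<s\le3k}S_s\le\frac12G^2k^2$. Since $\gamma_s$ is non-increasing,
\[
\sum_{t=1}^Tg_tx_t\ge\tfrac12\gamma_{2k}G^2k^2\big[(1-\tau^2)w(\mu)-w(G)\big].
\]
The bracket is nonnegative, because $\mu\le G/2$ gives
\[
\frac{w(G)}{w(\mu)}\le\sqrt{\frac{1+G^2/4}{1+G^2}}=\sqrt{1-\tfrac34c^2}\le1-\tfrac38c^2\le1-\tau^2.
\]
By \eqref{linear}, $R(T)\ge DS_0\ge GDcT/10$.

For independent uniform signs $g_t=\pm G$ we have $\E g_tx_t=0$. The sum $Z=\sum_tg_t$ satisfies $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge G\sqrt{T/3}$ by H\"older's inequality. So some sequence has $R(T)\ge GD\sqrt{T/3}$. The larger of the two lower bounds is at least their average, which proves the claim.

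\emph{Upper bound.} Take $\beta_t=0$ and $\gamma_t=\gamma$, and fix $u\in X$. Expanding $\|x_{t+1}-u\|^2$ and summing gives
\[
\sum_{t=1}^T\ip{\psi(g_t)}{x_t-u}\le\frac{D^2}{2\gamma}+\frac{\gamma c^2T}{2}.
\]
Also $\|x_t-u\|\le D+\gamma c(t-1)$, and $\|g_t-\psi(g_t)\|\le Gc^2$ by \eqref{bias}. By convexity and $c\le G$,
\[
R(T)\le\frac{D^2}{2\gamma}+\frac\gamma2\big(c^2T+Gc^3T^2\big)+GDc^2T
\le\frac{D^2}{2\gamma}+\frac{\gamma G^2}2\big(T+c^2T^2\big)+GDcT.
\]
The choice $\gamma=D/(G\sqrt{T+c^2T^2})$ gives $R(T)\le GD(\sqrt T+2cT)$.
\end{proof}

\section{Stochastic Convergence Proof}\label{app-lem}

\subsection{Lemmas and Notation}

Replace $x_t$ by $x_t/r$, $g_t$ by $g_t/\sqrt\epsilon$, and $F_t$ by $F_t(r\,\cdot)/(r\sqrt\epsilon)$. In these \emph{normalized units} $r=\epsilon=1$ and $G=\kappa$. The quantities $D$, $D_T$, $P_T$ and $B_T$ are divided by $r$, and every member of \eqref{mainbound} is divided by $r^2\sqrt\epsilon$. It therefore suffices to prove Theorem \ref{main} in these units.

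Write $\psi_t=\psi(m_t)$, $c_t=\|\psi_t\|=\cos\theta_t$ and $\E_t=\E[\,\cdot\mid\cF_t]$. The recursion is
\[
x_{t+1}=x_t-a_t\psi_t,\qquad m_{t+1}=(1-a_t)m_t+a_tg_{t+1}.
\]
Put
\[
H_t=\ell_t(x_t),\qquad Q_t=\ip{\bar g_t}{x_t-x_t^*},\qquad v_t=(\kappa a_t)^p,
\]
\[
d_t=\|x_{t+1}^*-x_t^*\|,\qquad e_t=[\ell_{t+1}(x_t)-\ell_t(x_t)]_+.
\]
Then $Q_t\ge H_t\ge0$, $H_1\le\kappa D$ and $P_T=\sum_{t<T}(d_t+e_t/\kappa)$. The variables $x_{t+1}$, $H_{t+1}$, $\bar g_{t+1}$, $d_t$ and $e_t$ are $\cF_t$-measurable. Since $\min\{s^2,s\}\le s^p$ for $s\ge0$,
\begin{equation}\label{moments}
\E_t\|g_{t+1}\|\le\kappa,\qquad \E_t\min\{a_t^2\|g_{t+1}\|^2,\ a_t\|g_{t+1}\|\}\le v_t.
\end{equation}
The subgradient inequality at $x_{t+1}$ gives
\begin{equation}\label{descent}
H_{t+1}\le\ell_{t+1}(x_t)-a_t\ip{\bar g_{t+1}}{\psi_t}\le H_t+e_t-a_t\ip{\bar g_{t+1}}{\psi_t}.
\end{equation}
We use Ville's inequality: a nonnegative supermartingale $(W_t)_{t\ge1}$ satisfies $\mathbb P(\sup_tW_t\ge y)\le\E W_1/y$ for $y>0$.

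\begin{lemma}[One step]\label{step}
Let $m,g\in\R^n$ and $a\in[0,\frac12]$. Put $m^+=(1-a)m+ag$, $c=\|\psi(m)\|$ and $\rho=\min\{a^2\|g\|^2,a\|g\|\}$, and define
\[
\zeta=\psi(m^+)-\psi((1-a)m),\qquad \eta=\psi((1-a)m)-(1-a)\psi(m).
\]
Then:
\begin{enumerate}[label=(\roman*)]
\item $\phi(m^+)\le(1-a)\phi(m)+a\ip{\psi(m)}{g}+2\rho$;
\item $\|\eta\|\le ac^2$;
\item $\|\zeta\|\le2$, $\|\zeta\|^2\le2\rho$ and $\|\zeta-ag\|\le3a\|g\|c^2+\rho$;
\item $a^2\|g\|c\le\rho/2+ac^2/4$;
\item $c^2\le2b\,\phi(m)/(b+\phi(m))$ for every $b\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Jacobian $\nabla\psi(y)=w(y)I-w(y)^3yy^{\top}$ has its eigenvalues in $[w(y)^3,w(y)]$. Hence $\phi$ is convex, $\psi$ is $1$-Lipschitz, and
\begin{equation}\label{jac}
\|I-\nabla\psi(y)\|\le1-w(y)^3\le\min\{1,\tfrac32\|\psi(y)\|^2\}.
\end{equation}
The last step uses $1-u^{3/2}\le\frac32(1-u)$ on $[0,1]$.

(i) Since $\psi$ is $1$-Lipschitz and bounded by $1$,
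\[
\phi(m+h)\le\phi(m)+\ip{\psi(m)}{h}+\min\{\tfrac12\|h\|^2,2\|h\|\}.
\]
Take $h=ag/(1-a)$. Convexity and $\phi(0)=0$ give $\phi(m^+)\le(1-a)\phi(m+h)$, and the claim follows from $1-a\ge\frac12$.

(ii) Let $s=\|m\|$ and $s'=(1-a)s$. The function $\sqrt{1+u^2}$ has derivative at most $c$ on $[0,s]$, so
\[
\|\eta\|=\frac{s'}{\sqrt{1+s'^2}}\cdot\frac{\sqrt{1+s^2}-\sqrt{1+s'^2}}{\sqrt{1+s^2}}\le\frac{asc}{\sqrt{1+s^2}}=ac^2.
\]

(iii) The first two claims follow from $\|\zeta\|\le\min\{a\|g\|,2\}$. For $u\in[0,1]$,
\[
\|\psi((1-a)m+uag)\|^2\le(c+ua\|g\|)^2\le2c^2+2u^2a^2\|g\|^2.
\]
Integrating \eqref{jac} along this segment gives
\[
\|\zeta-ag\|\le a\|g\|\min\{1,\ 3c^2+a^2\|g\|^2\}\le3a\|g\|c^2+\rho.
\]

(iv) If $a\|g\|\le1$, then $a\|g\|\cdot ac\le\rho/2+a^2c^2/2\le\rho/2+ac^2/4$. Otherwise $a\|g\|\cdot ac\le\rho/2$.

(v) With $\phi=\phi(m)$, we have $c^2=\phi(\phi+2)/(1+\phi)^2\le2\phi/(1+\phi)\le2b\phi/(b+\phi)$.
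\end{proof}

The usual energy $H_t+\phi(m_t)$ has heavy-tailed increments. In the next lemma we replace it by $H_t+b\log(1+\phi(m_t)/b)$. After division by $b$, its exponential grows only linearly in the new gradient. The choice $b=2\kappa$ preserves dissipation.

\begin{lemma}[Total annealing]\label{budget}
With probability at least $1-\delta/2$, for all $T\ge1$,
\[
\sum_{t<T}a_tc_t^2\le4\kappa(D+P_T)+8V_T+8\kappa L.
\]
\end{lemma}

\begin{proof}
Let $b=2\kappa$, $\phi_t=\phi(m_t)$ and $U_t=b+\phi_t$, and define
\[
W_T=\frac{U_T}{b}\exp\Big\{\frac1b\Big(H_T-H_1+\sum_{t<T}\big(\tfrac14a_tc_t^2-e_t-2v_t\big)\Big)\Big\}.
\]
By Lemma \ref{step}(i), \eqref{moments}, $1+y\le e^y$ and $U_t\ge b$,
\[
\E_tU_{t+1}\le U_t\exp\Big\{\frac{-a_t\phi_t+a_t\ip{\bar g_{t+1}}{\psi_t}}{U_t}+\frac{2v_t}{b}\Big\}.
\]
The exponential factor in $W_{t+1}$ is $\cF_t$-measurable. Using \eqref{descent}, we obtain
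\[
\log\frac{\E_tW_{t+1}}{W_t}\le-\frac{a_t\phi_t}{U_t}-a_t\ip{\bar g_{t+1}}{\psi_t}\Big(\frac1b-\frac1{U_t}\Big)+\frac{a_tc_t^2}{4b}.
\]
Here $1/b-1/U_t=\phi_t/(bU_t)$ and $|\ip{\bar g_{t+1}}{\psi_t}|\le b/2$, so the second term is at most $a_t\phi_t/(2U_t)$. The third term has the same bound by Lemma \ref{step}(v). Hence $W$ is a nonnegative supermartingale.

Since $\phi_1\le\|m_1\|$, we have $\E W_1\le3/2$. By Ville's inequality, with probability at least $1-\delta/2$ we have $W_T\le3/\delta=e^L$ for all $T$. As $U_T\ge b$ and $H_T\ge0$, this gives
\[
\tfrac14\sum_{t<T}a_tc_t^2\le H_1+\sum_{t<T}e_t+2V_T+bL\le\kappa(D+P_T)+2V_T+2\kappa L.\qedhere
\]
\end{proof}

We also need a standard form of Freedman's inequality.

\begin{lemma}\label{freedman}
Let $Y_{t+1}$ be $\cF_{t+1}$-measurable with $|Y_{t+1}|\le6$. With probability at least $1-\delta/2$, for all $T$,
\[
\sum_{t<T}(Y_{t+1}-\E_tY_{t+1})\le\frac16\sum_{t<T}\E_tY_{t+1}^2+6L.
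\]
\end{lemma}

\begin{proof}
From $e^y\le1+y+y^2$ on $[-1,1]$ we get $\E_te^{Y_{t+1}/6}\le\exp(\E_tY_{t+1}/6+\E_tY_{t+1}^2/36)$. Apply Ville's inequality to $\exp\sum_{t<T}\big((Y_{t+1}-\E_tY_{t+1})/6-\E_tY_{t+1}^2/36\big)$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app-main}

We work in normalized units. As in analyses of the heavy-ball method \cite{ghadimi}, we follow a shifted iterate. We shift by the bounded vector $\psi_t$, so that the random increments are bounded whatever the size of the gradients. Define
\begin{align*}
z_t&=x_t-x_t^*-\psi_t,& N_t&=\sqrt{1+\|z_t\|^2+2H_t},\\
\tilde z_t&=x_t-x_{t+1}^*-\psi_t,& \tilde N_t&=\sqrt{1+\|\tilde z_t\|^2+2\ell_{t+1}(x_t)}.
\end{align*}
All four are $\cF_t$-measurable. The function $\sqrt{1+\|z\|^2+2H}$ is $1$-Lipschitz in $z$, and it is increasing and $1$-Lipschitz in $H\ge0$. Therefore
\begin{equation}\label{drift}
\tilde N_t\le N_t+d_t+e_t.
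\end{equation}

\paragraph{One iteration.}
Let $\zeta,\eta$ be the vectors of Lemma \ref{step} for $(m,g,a)=(m_t,g_{t+1},a_t)$. Then $\zeta+\eta=\psi_{t+1}-(1-a_t)\psi_t$, so $z_{t+1}=\tilde z_t-\zeta-\eta$. With the first inequality of \eqref{descent},
\[
N_{t+1}^2-\tilde N_t^2\le-2\ip{\tilde z_t}{\zeta+\eta}+2\|\zeta\|^2+2\|\eta\|^2-2a_t\ip{\bar g_{t+1}}{\psi_t}.
\]
We have $N_{t+1}-\tilde N_t\le(N_{t+1}^2-\tilde N_t^2)/(2\tilde N_t)$ and $\tilde N_t\ge\max\{1,\|\tilde z_t\|\}$. Lemma \ref{step}(ii) gives $\|\eta\|+\|\eta\|^2\le\frac32a_tc_t^2$. Hence
\begin{equation}\label{one}
N_{t+1}\le\tilde N_t+Y_{t+1}-\frac{a_t\ip{\bar g_{t+1}}{\psi_t}}{\tilde N_t}+\frac32a_tc_t^2,
\qquad Y_{t+1}:=-\frac{\ip{\tilde z_t}{\zeta}}{\tilde N_t}+\|\zeta\|^2.
\end{equation}
By Lemma \ref{step}(iii) and \eqref{moments}, we have $|Y_{t+1}|\le3\|\zeta\|\le6$, $\E_tY_{t+1}^2\le18v_t$, and
\begin{equation}\label{two}
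\E_tY_{t+1}\le-\frac{a_t\ip{\bar g_{t+1}}{\tilde z_t}}{\tilde N_t}+3\kappa a_tc_t^2+3v_t.
\end{equation}
Next, $\tilde z_t+\psi_t=x_{t+1}-x_{t+1}^*+a_t\psi_t$. Taking conditional expectations in Lemma \ref{step}(iv) gives
\begin{equation}\label{three}
-a_t\ip{\bar g_{t+1}}{\tilde z_t+\psi_t}\le-a_tQ_{t+1}+a_t^2\|\bar g_{t+1}\|c_t\le-a_tQ_{t+1}+\tfrac12v_t+\tfrac14a_tc_t^2.
\end{equation}
Combining \eqref{drift}--\eqref{three} and using $\kappa\ge1$, we arrive at
\begin{equation}\label{recursion}
N_{t+1}+\frac{a_tQ_{t+1}}{\tilde N_t}\le N_t+d_t+e_t+(Y_{t+1}-\E_tY_{t+1})+5\kappa a_tc_t^2+4v_t.
\end{equation}

\paragraph{Summation.}
Work on the intersection of the events of Lemmas \ref{budget} and \ref{freedman}, which has probability at least $1-\delta$. On it the martingale terms sum to at most $3V_T+6L$. We also have $\sum_{t<T}(d_t+e_t)\le\kappa P_T$ and, since $L\ge1$,
\[
N_1\le1+\|z_1\|+H_1\le2+D+\kappa D\le2\kappa D+2L.
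\]
Summing \eqref{recursion} gives, for every $T\ge1$,
\begin{align}
N_T+\sum_{t<T}\frac{a_tQ_{t+1}}{\tilde N_t}
&\le2\kappa D+\kappa P_T+7V_T+8L+5\kappa\big(4\kappa(D+P_T)+8V_T+8\kappa L\big)\nonumber\\
&\le48\kappa^2(D+P_T+V_T+L)=:A_T.\label{total}
\end{align}

\paragraph{Conclusion.}
Every term on the left of \eqref{total} is nonnegative. Thus $\|x_T-x_T^*\|\le N_T+1\le B_T$, and $D_T\le B_T$ because $B_T$ is non-decreasing.

Let $t<T$. By \eqref{drift}, $\tilde N_t\le A_t+d_t+e_t\le A_{t+1}\le B_T$. Moreover $\tilde z_t=x_{t+1}-x_{t+1}^*-(1-a_t)\psi_t$, so $\|\tilde z_t\|\le D_T+1$. The Lipschitz property gives $\ell_{t+1}(x_t)\le\kappa(D_T+1)$. Hence
\[
\tilde N_t^2\le1+(D_T+1)^2+2\kappa(D_T+1)\le\kappa(D_T+2)^2.
\]
Inserting the two bounds on $\tilde N_t$ into \eqref{total} yields
\[
\sum_{t<T}a_tQ_{t+1}\le B_T\min\{B_T,\sqrt\kappa(D_T+2)\}.
\]
Together with $H_t\le Q_t$, this is \eqref{mainbound}.\qed

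\medskip
The proof uses only two facts about the initial state: $(x_1,m_1)$ is $\cF_1$-measurable, and $\E\|m_1\|\le G$ in the original units. Under these conditions the theorem holds with the random distance $\|x_1-x_1^*\|$ in place of $D$. We use this for Corollary \ref{anytime}.

\section{Proofs of the Corollaries}

We return to the original units and still write $Q_t=\ip{\bar g_t}{x_t-x_t^*}$. Note that $Q_1\le GD$.

\begin{proof}[Proof of Corollary \ref{tuned}]
Write $a_t=a$. We have $V_T\le L$ and $rL=D+P$, so $B_T\le150\kappa^2(D+P)$. On the event of Theorem \ref{main},
\begin{equation}\label{Qsum}
\bar R(T)\le\sum_{t=1}^TQ_t\le GD+\frac{\sqrt\epsilon B_T^2}{ra}\le GD+2\cdot150^2\,\kappa^4G(D+P)\,T^{1/p}L^{1-1/p}.
\end{equation}
The first term is absorbed by the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hindsight}]
Every $u\in X$ satisfies $\|u-x^*\|\le2D$. By convexity,
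\[
R(T)\le\sum_{t=1}^TQ_t+\sum_{t=1}^T\ip{g_t-\bar g_t}{x_t-x^*}+2D\Big\|\sum_{t=1}^Tg_t\Big\|.
\]
Work on the event used in Appendix \ref{app-main}. The first sum is bounded by \eqref{Qsum}. In the second sum insert the predictable indicators of $\|x_t-x^*\|\le150\kappa^2D$, which all equal one on this event. The Azuma--Hoeffding inequality bounds the resulting martingale by $300\kappa^2GD\sqrt{2TL}$ outside a further event of probability $\delta$.

For the last term pass to normalized units, where $D=L$, $V_T\le L$ and $\|m_t\|\le\kappa$. Summing $m_{t+1}-m_t=a(g_{t+1}-m_t)$ and $x_t-x_{t+1}=a\psi_t$ gives
\[
a\sum_{t=1}^Tg_t=ag_1+m_T-m_1+x_1-x_T+a\sum_{t<T}(m_t-\psi_t).
\]
By \eqref{bias} and Lemma \ref{budget}, the norm of the right side is at most $3\kappa+151\kappa^2L+20\kappa^2L\le174\kappa^2L$. In the original units this reads $\|\sum_tg_t\|\le348\kappa^2G\sqrt{TL}$.
\end{proof}

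\begin{proof}[Proof of Corollary \ref{anytime}]
Here $r=2\gamma$, $a_t=\frac12t^{-1/p}$ and $V_T\le\kappa^2(1+\log T)$. Part (a) follows from $\bar R(T)\le GD+\sqrt\epsilon B_T^2/\gamma_T$.

For part (b), let $T_k=\lceil T/2^k\rceil$. For each $k\ge0$ with $T_k\ge2$, apply Theorem \ref{main} to the run started at time $s=T_{k+1}$, with failure probability $\delta2^{-k-1}$. This is allowed by the remark ending Appendix \ref{app-main}: $m_s$ is a convex combination of $g_1,\dots,g_s$ with deterministic weights, so $\E\|m_s\|\le G$.

Since $T_k\le2s$, we have $\sum_{s\le t<T_k}(\kappa a_t)^p\le\kappa^2$. The second entry of the minimum in \eqref{mainbound} gives
\[
\sum_{T_{k+1}<t\le T_k}\ell_t(x_t)\le\frac{T_k^{1/p}}{\gamma}\cdot50\sqrt\epsilon\,\kappa^{5/2}(D_T+2r)\big(D_T+r(\kappa^2+L+k+1)\big).
\]
These blocks partition $\{2,\dots,T\}$, and the failure probabilities sum to at most $\delta$. To finish, use $T_k\le2T/2^k$ and $\sum_{k\ge0}(L+k+1)2^{-k/p}\le CL$.
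\end{proof}

\section{Proof of Theorem \ref{lower}}

Take $x_1=0$, and let $\xi_t$ be independent Bernoulli variables with mean $q$.

\paragraph{Part (a).}
Let $q=L/(4T)\le\frac14$ and $\mu=Gq^{1-1/p}$. Consider the two problems $f_t^\pm(x)=\xi_t(\mu/q)|x\mp D|$. Their means are $\mu|x\mp D|$, and their subgradients have $p$-th moment at most $q(\mu/q)^p=G^p$.

The event $\xi_1=\dots=\xi_T=0$ has probability
\[
(1-q)^T>e^{-2qT}=\sqrt{\delta/3}\ge2\delta.
\]
On this event the algorithm, run with the same internal randomness, produces the same iterates for both problems. As $|x-D|+|x+D|\ge2D$, the two regrets sum to at least $2\mu DT$. For one of the problems, therefore,
\[
\bar R(T)\ge\mu DT\ge\tfrac12GD\,T^{1/p}L^{1-1/p}
\]
with probability greater than $\delta$.

\paragraph{Part (b).}
By scaling assume $G=\epsilon=1$. Put $M=36/a$, $q=M^{-p}/2$ and $\mu=qM/2$, so that $a^{p-1}/144\le\mu\le1/4$. Let
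\[
f_t(x)=\mu[x+D]_++(M\xi_t-2\mu)x.
\]
The mean is $F(x)=\mu[x+D]_+$, which is minimized at $-D$. We have $|g_t|\le\frac12$ if $\xi_t=0$ and $|g_t|\le M$ otherwise. The conditional $p$-th moment is thus at most $2^{-p}+qM^p\le1$.

Write $m_t=\sum_{s\le t}\omega_sg_s$ with deterministic weights $\omega_s\ge0$ summing to one. Since $g_s\le-\mu+M\xi_s$, and since $\psi$ is increasing, $1$-Lipschitz and bounded by $1$,
\[
\psi(m_t)\le\psi\Big(-\mu+\sum_{s\le t}M\omega_s\xi_s\Big)\le-\psi(\mu)+\sum_{s\le t}\xi_s\min\{M\omega_s,2\}.
\]
Let $k=\lceil2/a\rceil\le M/12$. The weights with $s\le t-k$ sum to at most $(1-a)^k\le e^{-2}$, and there are at most $k$ other indices. Hence
\[
\E\psi(m_t)\le-\psi(\mu)+q(2k+Me^{-2})\le-0.9\mu+2\mu\big(\tfrac16+e^{-2}\big)<0.
\]
The learning rates are deterministic and nonnegative, so $\E x_t\ge0$ for every $t$. It follows that $\E F(x_t)\ge\mu(\E x_t+D)\ge\mu D$, and summing over $t$ gives $\E\bar R(T)\ge DTa^{p-1}/144$.\qed

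\end{document}
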